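\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, fullpage, booktabs, enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\conf}{\mathcal{C}}
\newcommand{\eff}{\mathscr{E}}
\newcommand{\saf}{\mathscr{S}}
\newcommand{\cost}{\mathscr{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\cert}{\textsc{certify}}
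\newcommand{\rnd}{\textsc{round}}

\title{The Price of Precision in Safe Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the safe linear bandit problem, a learner solves a linear program with unknown objective and constraints from noisy feedback, and pays in every round for inefficacy and for infeasibility. Gangrade, Chen and Saligrama showed that a `precision barrier' forces one of these costs to be $\Omega(\sqrt T)$ on some well-separated program. We determine how high this barrier is, and when it can be crossed.

We first characterise the optimal cost under \emph{arbitrary} prior knowledge. At every instance with a unique optimum, the local minimax cost equals an explicit two-point modulus, up to logarithms and gap factors, and one method attains it at all such instances at once. We then study constraints whose coefficients are multiples of $1/Q$, for $Q$ a power of two. Let $k\ge2$ be the rank of the optimum, which on the simplex is the number of binding unknown constraints plus one. If $Q$ is known, the optimal cost is $\widetilde\Theta(\min(\sqrt T,Q^2))$ in the worst case, but $\widetilde\Theta(\min(\sqrt T,Q^{2k/(k+1)}))$ for typical constraints. If $Q$ is unknown, an efficient method makes both costs polylogarithmic in $T$ on \emph{every} feasible program of finite precision, while keeping $\widetilde O(\sqrt T)$ on all others. The coefficient is then $Q^{(1+\sqrt{8k-7})/2}$, and we prove that this exponent is optimal.
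\end{abstract}

\section{Introduction}\label{sec:intro}

The \textbf{Safe Linear Bandit (SLB) problem} concerns the program $\max\{\ip{\theta,x}: x\in\X,\ Ax\le\alpha\}$. The polytope $\X\subset\mathbb R^d$ and the levels $\alpha\in\mathbb R^U$ are given, while $\theta$ and the rows $a^i$ of $A$ are hidden. A learner plays $x_1,\dots,x_T\in\X$, and after each play sees noisy values of $\ip{\theta,x_t}$ and $Ax_t$. With $v$ the value of the program, it is charged the \emph{efficacy regret} and the \emph{safety violation}
\[
\eff_T:=\sum_{t\le T}(v-\ip{\theta,x_t})_+,\qquad \saf_T:=\sum_{t\le T}\big(\max_i\ip{a^i,x_t}-\alpha^i\big)_+ .
\]
When $A$ is known, both can be made polylogarithmic in $T$. \citet{gcs} showed that when it is not, every method has $\max(\eff_T,\saf_T)=\Omega(\sqrt T)$ on some instance with constant gaps. The learner finds out quickly which constraints bind, but it cannot tell exactly where they meet. They called this the \emph{precision barrier}.

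\paragraph{Motivating Examples.} Constraint coefficients are seldom arbitrary real numbers. They may count the parts used by a product, or the molecules consumed by a reaction, or they may be tariffs quoted to a few digits. Sometimes the unit of such quantities is known, and sometimes we only know that there is one. \citet[Thm.~7.6]{gcs} observed that if $A$ lies in a known finite set, then both costs are $O(\log^2T)$, with a coefficient $1/\pi$ given by the worst near-miss among the candidate vertices. They asked for the right notion of gap in this setting (their \S E.3.2). Further, the hard instance in their lower bound changes with $T$, so the bound leaves open what can be done on a fixed program. This leads us to ask:
\begin{quote}
\begin{tcolorbox}[colback=gray!20]
Which prior knowledge lowers the precision barrier, and by how much? Can both costs be polylogarithmic on every rational program, and if so, at what price?
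\end{tcolorbox}
\end{quote}

\paragraph{Our Contributions} answer these questions with matching upper and lower bounds.
\begin{itemize}[wide, nosep, leftmargin=10pt]
\item \textbf{One modulus measures the barrier under any prior knowledge} (\S\ref{sec:modulus}). Let $\M$ be any set of instances. If $M\in\M$ has a unique optimum, its local minimax cost is an explicit quantity $\omega_T(M;\M)$, up to logarithms and gap factors. The optimum may be degenerate, and Slater's condition may fail. For finite sets this supplies the gap that was asked for. For general sets, every rate $T^b$ with $0<b\le1/2$ occurs.
\item \textbf{A known grid has different worst-case and typical prices} (\S\ref{sec:known}). For coefficients in $Q^{-1}\Z$, the cost stops growing as $\sqrt T$ once it reaches $Q^2$ in the worst case, and once it reaches $Q^{2k/(k+1)}$ for most instances. Here $k$ is the rank of the optimum (Definition~\ref{def:regular}). The earlier coefficient $1/\pi$ can be as large as $Q^k$.
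\item \textbf{The grid need not be known, but ignorance changes the exponent} (\S\ref{sec:unknown}). A method that solves $4d$ linear programs per round has polylogarithmic cost on every feasible instance with binary-fraction constraints, and cost $\widetilde O(\sqrt T)$ on every instance. It needs no safe action, nondegeneracy or uniqueness. We characterise how its cost, or that of any method, can depend on $Q$. The best power is $Q^{\gamma_k}$, where
\[
\gamma_k:=\tfrac12\big(1+\sqrt{8k-7}\big).
\]
A variant covers all rational constraints, for which the best exponent is $\sqrt{2U}+O(1)$.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Exponent of $Q$ & $k=2$ & $k=3$ & $k=4$ & general $k\ge2$\\
\midrule
Known $Q$, worst case of $1/\pi$ \citep{gcs} & $\ge2$ & $\ge3$ & $\ge4$ & $\ge k$\\
Known $Q$, worst case (tight) & $2$ & $2$ & $2$ & $2$\\
Known $Q$, typical case (tight) & $4/3$ & $3/2$ & $8/5$ & $2k/(k+1)$\\
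Unknown $Q$, worst case (tight) & $2$ & $(1+\sqrt{17})/2$ & $3$ & $\gamma_k$\\
\bottomrule
\end{tabular}
\caption{\footnotesize The price of polylogarithmic cost. The lower bounds hold in small neighbourhoods of every regular instance of rank $k$, over every rational domain.}
\end{table}

\paragraph{Technical novelty.} Information in an SLB comes at two prices. A total loss of $R$ buys the value of $Ax^*$ to accuracy $1/R$, but buys the rest of $A$ only to accuracy $R^{-1/2}$. The instances that can be confused with the truth therefore fill a thin slab, and the price of precision is a question about lattice points in this slab. The typical exponent comes from counting them. With $Q$ unknown, the learner must also weigh two risks: a simple explanation of the data may be slightly wrong, and ruling this out is expensive. We bound the first risk by a Liouville-type inequality for vertices, and show by a chain of constraints that the bound is attained. Balancing the two gives $\gamma(\gamma-1)=2(k-1)$.

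\subsection{Related Work}

\paragraph{Roundwise Enforcement.} Methods that start from a known safe action avoid all violation, at $\widetilde O(\sqrt T)$ regret or more \citep{amani,pacchiano}. Doubly-optimistic methods \citep{agrawal,chen,gcs} need no such action, and on polytopes attain $\eff_T=O(\log^2T)$ and $\saf_T=\widetilde O(\sqrt T)$ under a nondegeneracy condition. \citet{colts} give efficient methods with both costs $\widetilde O(\sqrt T)$. \citet{yahmed} obtains logarithmic regret with $\widetilde O(\sqrt T)$ violation in a contextual model. To our knowledge, the finite-set result of \citet{gcs} is the only earlier polylogarithmic bound on both of our costs over a continuous domain, and no lower bound in terms of the precision was known.

\paragraph{Structured Bandits and Local Complexity.} Optimal regret under general structure has been described asymptotically \citep{graves,wagenmaker}, and in the minimax sense \citep{foster}, through optimisation problems over exploration strategies. Our modulus follows instead the two-point moduli of \citet{donoho}, \citet{cai} and \citet{chatterjee}. That information away from one action is limited by the regret paid is familiar from dynamic pricing \citep{broder,keskin}. Polynomial costs of adaptation in other bandit problems appear in \citet{lattimore15} and \citet{hadiji}.

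\paragraph{Arithmetic Parameters.} \citet{hammersley} studied the estimation of an integer mean, and \citet{cover} showed that samples can identify every rational mean in the limit. The qualitative content of \S\ref{sec:unknown} is a superefficiency phenomenon of this kind, and our contribution is its exact price. Recovering exact solutions of linear programs by rounding and Cramer's rule is classical \citep{gls}.

\section{Problem Setup}\label{sec:setup}

For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|M\|$ is the largest Euclidean norm of a row, so that $\|Mx\|_\infty\le\|M\|\|x\|$. We write $A(I)$ for the rows of $A$ indexed by $I$.

\paragraph{Setting.} The polytope $\X=\{Bx\le\beta\}$ lies in the unit ball and linearly spans $\mathbb R^d$. The probability simplex is an example. An \emph{instance} $M=(\theta,A)$ is a $(U+1)\times d$ matrix with $\|M\|\le1$ for which $\SS(A):=\{x\in\X:Ax\le\alpha\}$ is nonempty. Its value is $v_M$, and its set of optima is $X^*_M$.

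\paragraph{Play.} On playing $x_t$, the learner observes $Mx_t+w_t$, where each coordinate of $w_t$ is conditionally centred and $1$-subGaussian. Methods may know the horizon $T\ge3$. All lower bounds use independent standard Gaussian noise.

\paragraph{Metrics.} We merge the two costs into the \emph{loss} and the \emph{expected cost},
\[
\ell_M(x):=\max\big\{v_M-\ip{\theta,x},\ \max_i\ip{a^i,x}-\alpha^i\big\},\qquad \cost_T(M):=\mathbb E_M\sum_{t\le T}\ell_M(x_t).
\]
On $\X$, the loss is convex and $1$-Lipschitz, takes values in $[0,2]$, and vanishes exactly on $X_M^*$. Since $\max(\eff_T,\saf_T)\le\sum_t\ell_M(x_t)\le\eff_T+\saf_T$, controlling $\cost_T$ is the same as controlling both costs.

\begin{definition}
The \emph{gap} $\Delta$ of $M$ is the largest number in $(0,1]$ such that every vertex $x$ of $\SS(A)$ has $\ell_M(x)\notin(0,\Delta)$, and every vertex $(x,z)$ of the epigraph $\{(x,z):x\in\X,\ z\ge\ell_M(x)\}$ has $z\notin(0,\Delta)$.
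\end{definition}
Every instance has a positive gap, since there are finitely many vertices. We use it through the following lemma, proved in \S\ref{app:prelim}.

\begin{lemma}\label{lem:decomp}
Each $x\in\X$ equals $(1-s)x^\circ+sy$ for some $x^\circ\in X_M^*$, $y\in\X$ and $s\in[0,1]$ with $s\le\ell_M(x)/\Delta$. In particular, $\operatorname{dist}(x,X_M^*)\le2\ell_M(x)/\Delta$.
\end{lemma}

\paragraph{Constants.} The letters $c,C$ denote positive constants that depend only on $(\X,\alpha)$, and so on $d$ and $U$. In statements about the neighbourhood of a regular instance, they may also depend on that neighbourhood. They never depend on $T$, $Q$ or $\M$. We write $f\asymp g$ for $cg\le f\le Cg$.

\section{An Algorithm for Arbitrary Prior Knowledge}

\subsection{Confidence Sets and Sweeps}

Let $V_t=\mathrm{Id}+\sum_{s<t}x_sx_s^\top$, and let $\hat M_t=(\hat\theta_t,\hat A_t)$ be the row-wise $1$-regularised least squares estimate. Set $\sigma=1+\sqrt{2\log((U+1)T)+d\log(1+T/d)}$ and $L=\lfloor d\sigma^2\rfloor+1\asymp\log T$. The \emph{noise scale} and the \emph{confidence set} are
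\[
\rho_t(x):=\sqrt L\,\|V_t^{-1/2}x\|_\infty,\qquad \conf_t:=\{M':\|(M'-\hat M_t)x\|_\infty<\rho_t(x)\text{ for all }x\in\mathbb R^d\setminus\{0\}\}.
\]
As in \citet{dani}, we use a polyhedral norm for ease of computation. Fix linearly independent points $e_1,\dots,e_d\in\X$, and let $\mu>0$ be the least eigenvalue of $\sum_i e_ie_i^\top$. A \emph{sweep} plays each $e_i$ once.

\begin{lemma}\label{lem:conf}
With probability at least $1-1/T$, the sets are \emph{consistent}, i.e., $M\in\conf_t$ for all $t\le T$. Further, for any sequence of actions:
\begin{enumerate}[label=(\roman*), nosep]
\item $\sum_{t\le T}\rho_t(x_t)^2\le C\log^2T$;
\item after $n\ge1$ sweeps, $\rho_t(x)\le\sqrt{L/(\mu n)}\,\|x\|$ for all $x$;
\item the mean $\bar x$ of $x_1,\dots,x_{t-1}$ satisfies $\rho_t(\bar x)\le\sqrt{L/(t-1)}$.
\end{enumerate}
\end{lemma}
Inconsistency adds at most $2$ to $\cost_T$. If it leaves a step of an algorithm undefined, any action may be played. All algorithms halt after round $T$.

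\subsection{Certified Play}

Suppose that $M$ is known to lie in a set $\M$. The \emph{certified loss} of an action is $\bar\ell_t(x):=\sup\{\ell_{M'}(x):M'\in\M\cap\conf_t\}$, with $\sup\emptyset=0$. Algorithm~\ref{alg:cert} minimises it,\footnote{Since $\conf_t$ is defined by strict inequalities, $\bar\ell_t(x)$ is lower semicontinuous in the data for any $\M$. It is also $1$-Lipschitz in $x$, so a measurable minimiser exists.} and makes one sweep for each unit of certified loss that it accumulates.

\begin{algorithm}[ht]
\caption{\cert$(\M)$}\label{alg:cert}
\begin{algorithmic}
\STATE $n\gets0$, $Z\gets0$.
\LOOP
\IF{$n\le Z$}
\STATE Make a sweep, and set $n\gets n+1$.
\ELSE
\STATE Play $x_t\in\arg\min_{x\in\X}\bar\ell_t(x)$, and set $Z\gets Z+\bar\ell_t(x_t)$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{The Height of the Precision Barrier}\label{sec:modulus}

\subsection{The Precision Modulus}

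Let $M$ have a unique optimum $x^*$. Three numbers describe an alternative $M'$:
\begin{equation}\label{eq:three}
\ell':=\ell_{M'}(x^*),\qquad \eta:=\|(M'-M)x^*\|_\infty,\qquad r:=\|M'-M\|.
\end{equation}
A learner that suspects $M'$ has three options. It can ignore $M'$ and risk $T\ell'$. It can play $x^*$ until $M'$ reveals itself, and risk $\ell'/\eta^2$. Or it can explore, and pay $1/r^2$. The modulus records the cheapest option against the worst alternative.

\begin{definition}
With $1/0=\infty$, the \emph{precision modulus} is
\[
\omega_T(M;\M):=\sup_{M'\in\M}\omega_T(M,M'),\qquad \omega_T(M,M'):=\min\big\{\ell'\min(T,\eta^{-2}),\ r^{-2}\big\}.
\]
\end{definition}

\begin{theorem}\label{thm:modulus}
Let $\M$ be any set of instances, and let $M\in\M$ have a unique optimum and gap $\Delta$. Then \cert$(\M)$ satisfies
\[
\cost_T(M)\le C\big(1+\Delta^{-2}\,\omega_T(M;\M)\log^2T\big).
\]
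Conversely, there is an $M'\in\M$ such that every method has
\[
\max\big(\cost_T(M),\cost_T(M')\big)\ge c\,\Delta\,\omega_T(M;\M).
\]
\end{theorem}

\noindent\emph{Proof Sketch.} Write $\omega$ for the modulus. Once $Z\gtrsim\omega\log T$, the sweeps have removed every alternative with $r^{-2}\le\omega$. Each survivor thus has $\ell'\le\omega\max(1/T,\eta^2)$. Since exploration keeps pace with loss, $Mx^*$ is known to accuracy $\widetilde O(t^{-1/2})$, even if $x^*$ was never played. So the certified loss at time $t$ is $\widetilde O(\omega/t)$. The converse is a change of measure. See \S\ref{app:modulus}.\hfill$\Box$

\medskip
Thus, at each such $M$, \cert\ does almost as well as the minimax learner for the hardest two-element subclass containing $M$. In particular, if all instances of $\M$ have unique optima and gaps bounded below, then the minimax cost over $\M$ is $\sup_M\omega_T(M;\M)$, up to a factor $O(\log^2T)$ and an additive constant.

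\subsection{Regular Instances}

The modulus takes a simple form when unknown constraints bind in a stable way.

\begin{definition}\label{def:regular}
Let $M_0=(\theta,A_0)$ have $\|A_0\|<1$ and a unique optimum $x_0\ne0$. Let $F$ be the smallest face of $\X$ containing $x_0$, and let $I$ index the unknown constraints that are tight at $x_0$. We call $M_0$ \emph{regular} if $|I|=\dim F\ge1$. Its \emph{rank} is $k:=\dim\operatorname{span}F$.
\end{definition}

The rank is $|I|$ if $0\in\aff F$, and $|I|+1$ otherwise. On the simplex, it is the size of the support of $x_0$. For example, on the simplex in $\mathbb R^{U+1}$, maximising $U^{-1/2}\sum_{i\le U}x_i$ subject to $x_i/2\le1/(2U+2)$ for $i\le U$ is regular of rank $U+1$.

For a regular $M_0$, let $\N$ denote any sufficiently small closed cube of matrices centred at $A_0$. Each $(\theta,A)$ with $A\in\N$ has a unique optimum $x(A)$ and gap at least $c$ (Lemma~\ref{lem:local}). We abbreviate $\cost_T((\theta,A))$ to $\cost_T(A)$. In our lower bounds the learner may know $\theta$ and $\N$, while our algorithms know neither.

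\begin{proposition}\label{prop:slab}
Let $\M$ consist of all instances with $a^i\in\mathsf P^i$ for every $i$, where the sets $\mathsf P^i\subset\mathbb R^d$ are arbitrary. If $A\in\N$ and $M=(\theta,A)\in\M$, then
\begin{equation}\label{eq:slab}
1+\omega_T(M;\M)\ \asymp\ 1+\max_{i\in I}\ \sup_{h\in\mathsf P^i-a^i}\ \min\Big\{T|\ip{h,x(A)}|,\ \frac1{|\ip{h,x(A)}|},\ \frac1{\|h\|^2}\Big\}.
\end{equation}
\end{proposition}

\paragraph{Consequences.} The right side of \eqref{eq:slab} is at most $1+\sqrt T$. It is of order $\sqrt T$ whenever a binding row can move along a smooth curve whose tangent is not orthogonal to $x(A)$. So side information that leaves even one such direction free does not change the rate.

Intermediate rates also occur. Suppose the only uncertainty in $A$ is that one binding row ranges over $a^i+sh+s^pg$ for small $s\ge0$, where $0\ne h\perp x(A)$, $g\not\perp x(A)$ and $p\ge2$. Then the cost is $\widetilde\Theta(T^{2/(p+2)})$.

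Finally, for finite sets and large $T$, the cost is governed by the reciprocal of
\[
\min\big\{|\ip{h,x(A)}|+\|h\|^2\ :\ i\in I,\ h\in\mathsf P^i-a^i,\ \ip{h,x(A)}\ne0\big\}.
\]
This is the gap for finite precision. The constant $\pi$ of \citet{gcs} sees only the first summand.

\section{The Price of a Known Precision}\label{sec:known}

From now on $B$, $\beta$ and $\alpha$ are rational, and $q,Q$ denote powers of two unless stated otherwise. Let $\M_Q$ be the set of instances with $QA$ integral, and let $\N_Q=\N\cap Q^{-1}\Z^{U\times d}$. The objective $\theta$ remains an arbitrary real vector.

\begin{theorem}\label{thm:known}
Fix a regular instance of rank $k\ge2$. For all large enough $Q$ and all $T$, every method has
\begin{align*}
\cost_T(A)&\ge c\min\big(\sqrt T,Q^2\big)&&\text{for some }A\in\N_Q,\\
\cost_T(A)&\ge c\min\big(\sqrt T,Q^{2k/(k+1)}\big)&&\text{for at least }99\%\text{ of all }A\in\N_Q.
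\end{align*}
For \cert$(\M_Q)$, the maximum of $\cost_T$ over $\N_Q$ is within a factor $C\log^2T$ of the first bound, and its average over $\N_Q$ is within a factor $C\log^2T$ of the second.
\end{theorem}

\noindent\emph{Proof Sketch.} Only the $k$ coordinates of a binding row along $\operatorname{span}F$ matter. A cost of $R$ confines them to a slab of thickness $1/R$ and width $R^{-1/2}$. Its volume is $R^{-(k+1)/2}$, so it typically isolates one grid point once $R^{(k+1)/2}\gtrsim Q^k$. The orientation of the slab depends on the grid point, so we count by averaging over $A$. For smaller $R$, a second moment bound shows that the optima in most slabs are too spread out for any method to serve more than a few of them. In the worst case, a vector of length $O(1/Q)$ lies almost flat in the slab, and nothing improves on exploring for $Q^2$ rounds and then rounding. See \S\ref{app:known}.\hfill$\Box$

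\section{Polylogarithmic Cost Without Knowing the Precision}\label{sec:unknown}

We now tell the learner nothing about $A$, and ask for cost $\phi(Q)\operatorname{polylog}T$ on $\M_Q$, simultaneously for every $Q$. The attainable functions $\phi$ are described by one condition.

\begin{definition}
For $k\ge2$, a map $\phi:\{1,2,4,\dots\}\to[1,\infty)$ is \emph{$k$-admissible} if
\begin{equation}\label{eq:adm}
\text{for all } q\le Q,\qquad \phi(q)\ge Q^2\quad\text{or}\quad\phi(Q)\ge Q\,q^{k-1}.
\end{equation}
\end{definition}
In words, a learner whose data fit precision $q$ must either pay to exclude precision $Q$, or accept the cost of being misled by it. Taking $q=Q$ shows that $\phi(Q)\ge Q^2$. The map $\phi(Q)=Q^{\gamma_k}$ is admissible: if $q^{\gamma_k}<Q^2$, then $Qq^{k-1}\le Q^{1+2(k-1)/\gamma_k}=Q^{\gamma_k}$.

\subsection{Rounding with an Optimistic Check}

Algorithm~\ref{alg:round} guesses $A$ by rounding, and plays vertices of the guessed polytope as long as they pass a check. Otherwise it plays the doubly-optimistic action of \citet{gcs}, which in our notation is
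\[
\widetilde\SS_t:=\{x\in\X:\hat A_tx\le\alpha+\rho_t(x)\mathbf 1\},\qquad \tilde x_t\in\arg\max_{x\in\widetilde\SS_t}\ \ip{\hat\theta_t,x}+\rho_t(x).
\]
Let $\bar v_t$ be the value of this maximum. A stage ends only through doubly-optimistic plays, so the algorithm stops exploring when its guess stops failing.

\begin{algorithm}[ht]
\caption{\rnd$(\phi,\lambda)$}\label{alg:round}
\begin{algorithmic}
\FOR{stages $j=1,2,\dots$}
\STATE Make $L2^j$ sweeps, and set $r_j=(\mu2^j)^{-1/2}$.
\STATE Let $q_j$ be the largest $q$ with $5\phi(q)r_j^2\le1$. Round the entries of $\hat A_t$ to $q_j^{-1}\Z$ to get the \emph{guess} $A_j$.
\STATE Make no guess if there is no such $q$, if an entry moved by more than $r_j$, or if $\SS(A_j)=\emptyset$.
\REPEAT
\STATE If there is a guess, find a vertex $y_t$ of $\SS(A_j)$ maximising $\ip{\hat\theta_t,y}+\lambda\rho_t(y)$.
\IF{there is a guess, $y_t\in\widetilde\SS_t$, and $\ip{\hat\theta_t,y_t}+\lambda\rho_t(y_t)\ge\bar v_t$}
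\STATE Play $y_t$ (a \emph{vertex round}).
\ELSE
\STATE Play $\tilde x_t$ (an \emph{optimistic round}).
\ENDIF
\UNTIL{the stage has had $4^j$ optimistic rounds}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The norm $\rho_t$ is the maximum of $2d$ linear forms. Substituting each form for $\rho_t$ in turn computes $\tilde x_t$ and $y_t$ with $4d$ linear programs in all. The same form serves every row, much like the coupled perturbations of \citet{colts}.

\begin{theorem}\label{thm:upper}
Let $\phi$ be $k$-admissible, and let $\lambda\ge1$. Then \rnd$(\phi,\lambda)$ has the following properties.
\begin{enumerate}[label=(\alph*), nosep]
\item On every instance, $\cost_T\le C\lambda\sqrt T\log T$.
\item If $k\ge\min(d,U+1)$, then for every $Q$ and every $M\in\M_Q$ with gap $\Delta\ge13/\lambda$,
\[
\cost_T(M)\le C\lambda^2\Delta^{-1}\phi(Q)\log^2T.
\]
\item Near a regular instance of rank $k$, the conclusion of (b) holds on every $\N_Q$, whatever $d$ and $U$ are.
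\end{enumerate}
\end{theorem}

\noindent\emph{Proof Sketch.} The check ensures that a vertex round loses at most $2\lambda\rho_t(x_t)$, which gives (a). Once $2^j\gtrsim\phi(Q)+\Delta^{-2}$, the guess is correct and always passes the check. The danger is a wrong guess whose vertex is so nearly optimal that it survives for a long time. A wrong guess of precision $q$ is possible only if $\phi(q)<Q^2$. By Cramer's rule, each of its vertices has loss either zero or $\gtrsim\Delta/(Qq^{k-1})$, and admissibility makes this $\gtrsim\Delta/\phi(Q)$. This restores a gap. See \S\ref{app:unknown}.\hfill$\Box$

\medskip
Take $\lambda=\log T$. If $\Delta<13/\lambda$ then $\cost_T\le2T\le2e^{13/\Delta}$, so no knowledge of the gap is needed.

\begin{corollary}\label{cor:all}
Let $d\ge2$, $k=\min(d,U+1)$ and $\phi(Q)=Q^{\gamma_k}$. Then \rnd$(\phi,\log T)$ has $\cost_T\le C\sqrt T\log^2T$ on every instance. For every $Q$ and every $M\in\M_Q$, it also has
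\[
\cost_T(M)\le C\Delta^{-1}Q^{\gamma_k}\log^4T+2e^{13/\Delta}.
\]
\end{corollary}

\subsection{Optimality of the Exponent}

Up to logarithms, admissibility is also necessary.

\begin{theorem}\label{thm:lower}
Fix a regular instance of rank $k\ge2$, and $p\ge0$. Suppose that a method has $\cost_T(A)\le\phi(Q)\log^pT$ for all $T$, all $Q$ and all $A\in\N_Q$. Then there is a $c_p>0$ such that for all large enough $q$ and all $Q\ge q$,
\[
\phi(q)\ge\frac{c_p\,Q^2}{\log^pQ}\qquad\text{or}\qquad\phi(Q)\ge\frac{c_p\,Q\,q^{k-1}}{\log^pQ}.
\]
In particular, $\phi(Q)=O(Q^\gamma)$ is impossible for every $\gamma<\gamma_k$.
\end{theorem}

\noindent\emph{Proof Sketch.} In suitable affine coordinates, we make the binding constraints form the chain $y_1\le1/q$, $y_2\le y_1/q,\dots,y_{k-1}\le y_{k-2}/q$. The optimum then has $y_{k-1}=q^{-(k-1)}$. Now add $y_{k-1}/Q$ to the first constraint. Detecting this change by exploration costs $Q^2$. It moves the optimum by only $1/(Qq^{k-1})$, so waiting for it to show costs $Qq^{k-1}$. See \S\ref{app:unknown}.\hfill$\Box$

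\medskip
So knowledge of $Q$ does not affect the worst-case exponent when $k=2$, and lowers it strictly for every $k\ge3$.

\paragraph{General Denominators.} Powers of two are convenient because their grids are nested. Without nesting we lose only an additive constant in the exponent.

\begin{proposition}\label{prop:rational}
Let $\gamma'=\max(4,\gamma_{U+1}+1)$. A variant of \rnd\ has the guarantees of Corollary~\ref{cor:all} for every rational $A$, with $Q$ the least common denominator of its entries and $\gamma'$ in place of $\gamma_k$.
\end{proposition}
Theorem~\ref{thm:lower} applies to the simplex example of rank $U+1$. The best exponent valid for all rational programs with $U$ unknown constraints is therefore $\sqrt{2U}+O(1)$.

\section{Discussion}

The precision barrier is a property of the class of instances that a learner must guard against, and the precision modulus measures it. Every rational program admits polylogarithmic efficacy regret and safety violation at once, by a method that knows nothing about the program. The barrier then reappears as a power of the denominator.

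Our bounds are sharp in $T$ and $Q$ up to logarithms, but we have not optimised them in $d$, $U$ or $\Delta$. In particular, the additive term of Corollary~\ref{cor:all} is large, although Theorem~\ref{thm:upper} avoids it when a lower bound on $\Delta$ is available. Theorem~\ref{thm:modulus} requires a unique optimum, and \cert\ need not be efficient for a general $\M$. It would be interesting to find the analogue of the modulus for an optimal face, and the exact exponent for general denominators.

\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
The epigraph is a polyhedron with recession cone $\{0\}\times\mathbb R_+$. So $(x,\ell_M(x))$ is a convex combination of its vertices, plus a nonnegative multiple of $(0,1)$. Vertices of height zero lie over $X^*_M$, and the others have height at least $\Delta$. Let $s$ be the total weight of the latter. Then $s\Delta\le\ell_M(x)$, and $\|x-x^\circ\|=s\|y-x^\circ\|\le2s$.
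\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
By \citet[Thm.~2]{abbasi}, with probability at least $1-\delta$, a given row of $\hat M_t-M$ has $V_t$-norm at most $1+\sqrt{2\log(1/\delta)+\log\det V_t}$ for all $t$. Take $\delta=1/((U+1)T)$, apply a union bound, and use $\det V_t\le(1+T/d)^d$. For $x\neq0$, this gives $\|(\hat M_t-M)x\|_\infty\le\sigma\|V_t^{-1/2}x\|<\rho_t(x)$.

For the rest, note that $\rho_t(x)^2\le L\,x^\top V_t^{-1}x$. Then (i) follows from $\sum_t x_t^\top V_t^{-1}x_t\le2d\log(1+T/d)$ \citep[Lemma~11]{abbasi}, and (ii) from $V_t\succeq\mu n\,\mathrm{Id}$. For (iii), Jensen's inequality gives $V_t\succeq(t-1)\bar x\bar x^\top$. Evaluating both forms at $V_t^{-1}\bar x$ yields $\bar x^\top V_t^{-1}\bar x\le1/(t-1)$.
\end{proof}

\section{Proofs for the Precision Modulus}\label{app:modulus}

\subsection{The Two-Point Bound}

All of our lower bounds rest on the following lemma.

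\begin{lemma}\label{lem:two}
Let $M$ have a unique optimum and gap $\Delta$, let $M'$ be any instance, and use the notation \eqref{eq:three}. Every method satisfies
\[
\cost_T(M)\ge c\Delta r^{-2}\qquad\text{or}\qquad\cost_T(M)+\cost_T(M')\ge c\Delta\,\ell'\min(T,\eta^{-2}).
\]
In particular, $\cost_T(M)+\cost_T(M')\ge c\Delta\,\omega_T(M,M')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decomp}, $\|x-x^*\|\le2\ell_M(x)/\Delta$. Since $\ell_{M'}$ is $1$-Lipschitz, $\ell'\le\ell_{M'}(x)+2\ell_M(x)/\Delta$, and so
\begin{equation}\label{eq:sep}
\ell_M(x)+\ell_{M'}(x)\ge\Delta\ell'/2\qquad\text{for all }x\in\X.
\end{equation}
Let $n=\min(T,\lceil1/((U+1)\eta^2)\rceil)$, and let $P,P'$ be the laws of $(x_1,\dots,x_n)$ under $M$ and $M'$. These actions depend on $n-1$ observations. We have $\|(M'-M)x\|_\infty\le\eta+r\|x-x^*\|$ and $\|x-x^*\|^2\le4\ell_M(x)/\Delta$. The chain rule thus gives
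\[
\mathrm{KL}(P\|P')\le\frac12\,\mathbb E_M\sum_{t<n}\|(M'-M)x_t\|^2\le(U+1)\Big((n-1)\eta^2+\frac{4r^2\cost_T(M)}{\Delta}\Big).
\]
If $\cost_T(M)\le\Delta/(4(U+1)r^2)$, this is at most $2$. We then use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ \citep[Lemma~2.6]{tsybakov} together with \eqref{eq:sep}:
\[
\cost_T(M)+\cost_T(M')\ge\int\sum_{t\le n}\big(\ell_M(x_t)+\ell_{M'}(x_t)\big)\min(dP,dP')\ge\frac{n\Delta\ell'}{4e^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:modulus}}

Write $\omega=\omega_T(M;\M)\le2T$. The lower bound is Lemma~\ref{lem:two}, for any $M'$ with $\omega_T(M,M')\ge\omega/2$.

For the upper bound, assume consistency, so that $\ell_M\le\bar\ell_t$. A sweep costs at most $2d$, and begins only if $n\le Z$. The total loss is therefore at most $Z+2d(Z+1)$, and it suffices to bound the final value of $Z$.

Consider a round $t$ outside the sweeps. Then $n>Z$ and $1\le n\le t-1$, and the loss so far is at most $(2d+1)n$. By convexity and Lemma~\ref{lem:decomp}, the mean $\bar x$ of the past actions has $\|\bar x-x^*\|\le Cn/(\Delta t)$. Since $\rho_t$ is a norm, Lemma~\ref{lem:conf} gives
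\[
\rho_t(x^*)\le\rho_t(\bar x)+\rho_t(x^*-\bar x)\le\sqrt{\frac L{t-1}}+\sqrt{\frac L{\mu n}}\cdot\frac{Cn}{\Delta t}\le\frac C\Delta\sqrt{\frac Lt}.
\]
Any $M'\in\M\cap\conf_t$ satisfies $\|(M'-M)x\|_\infty\le2\rho_t(x)$ for all $x$. Hence
\[
\eta^2\le\frac{CL}{\Delta^2t}\qquad\text{and}\qquad r^2\le\frac{4L}{\mu n}.
\]
Now suppose that $Z\ge4L\omega/\mu$. Since $n>Z$, we get $r^{-2}>\omega$. The definition of $\omega$ then forces $\ell'\min(T,\eta^{-2})\le\omega$. This holds for every $M'\in\M\cap\conf_t$, so
\[
\bar\ell_t(x_t)\le\bar\ell_t(x^*)\le\frac{CL\omega}{\Delta^2t}.
\]
Each increment of $Z$ is at most $2$. The final value of $Z$ is thus at most $4L\omega/\mu+2+CL\omega\Delta^{-2}\sum_{t\le T}1/t$, as required.\qed

\subsection{Local Structure at a Regular Instance}

\begin{lemma}\label{lem:local}
Let $M_0$ be regular, and let $\OO$ be the set of instances within a small enough distance $r_0$ of it. For all $M=(\theta,A)$ and $M'=(\theta',A')$ in $\OO$:
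\begin{enumerate}[label=(\roman*), nosep]
\item the system $A(I)x=\alpha(I)$ has a unique solution $x(A)$ in $\aff F$. This point lies in the relative interior of $F$, and is the unique optimum of $M$;
\item $M$ has gap at least $c$, and every vertex $y\ne x(A')$ of $\SS(A')$ has $\ell_M(y)\ge c$;
\item $\ell_{M'}(x(A))\asymp\|x(A)-x(A')\|\asymp\|(A'-A)(I)\,x(A)\|_\infty$;
\item $A\mapsto x(A)$ is a smooth submersion into $\aff F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $x_0$ is a vertex of $\SS(A_0)$ and $|I|=\dim F$, the map $A_0(I)$ is invertible on the direction space of $F$. The same holds uniformly for nearby $A$. So $x(A)$ is well defined and smooth, stays in the relative interior of $F$, and leaves slack at least $c$ in every constraint that is slack at $x_0$.

Let $K$ be the tangent cone of $\X$ at $x_0$, which is also its tangent cone at $x(A)$. Since $x_0$ is the unique optimum of $M_0$, the function
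\[
h\mapsto\max\big\{-\ip{\theta,h},\ \max_{i\in I}\ip{a^i,h}\big\}
\]
is positive on $K\setminus\{0\}$ when $M=M_0$. By compactness, it is at least $c\|h\|$ on $K$ for all nearby $M$. Taking $h=x-x(A)$ proves (i), and also that
\begin{equation}\label{eq:sharp}
c\|x-x(A)\|\le\ell_M(x)\le\|x-x(A)\|\qquad\text{for }x\in\X.
\end{equation}

A vertex of $\SS(A)$ other than $x(A)$ must make tight some constraint that is slack at $x(A)$, so it lies at distance at least $c$ from $x(A)$. Likewise, any other vertex of the epigraph lies at distance at least $c$ from $(x(A),0)$. With \eqref{eq:sharp}, this bounds the gap. Shrinking $r_0$ so that $x(A')$ is close to $x(A)$ gives the rest of (ii).

Finally, $A'(I)\big(x(A)-x(A')\big)=(A'-A)(I)\,x(A)$. With \eqref{eq:sharp}, this gives (iii). It also shows that the differential of $x(\cdot)$ is onto, because $x(A)\ne0$.
\end{proof}

We always take $\N$ so small that the concentric cube $2\N$ of twice its size lies within $r_0/2$ of $A_0$, and $(\theta,A)\in\OO$ for all $A\in2\N$.

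\begin{proof}[Proof of Proposition~\ref{prop:slab}]
Alternatives outside $\OO$ have $r\ge r_0/2$, so they contribute $O(1)$ to the left side. Likewise, vectors with $\|h\|\ge c$ contribute $O(1)$ to the right side.

For $M'\in\OO\cap\M$, choose $i\in I$ so that $h=a'^i-a^i$ maximises $|\ip{h,x(A)}|$. By Lemma~\ref{lem:local}(iii), $\ell'\le C|\ip{h,x(A)}|$, while $\eta\ge|\ip{h,x(A)}|$ and $r\ge\|h\|$. This gives the upper bound. Conversely, for $i\in I$ and a short $h\in\mathsf P^i-a^i$, add $h$ to row $i$ alone. The resulting instance lies in $\OO\cap\M$, and has $\ell'\asymp\eta=|\ip{h,x(A)}|$ and $r=\|h\|$.
\end{proof}

\section{Proofs for Known Precision}\label{app:known}

Fix a regular instance of rank $k\ge2$.

\subsection{Counting Lattice Points in a Slab}

Since $F$ is rational, $\LL_0:=\Z^d\cap F^\perp$ is a primitive sublattice of rank $d-k$. Fix a complement, so that $\Z^d=\LL\oplus\LL_0$ with $\LL$ of rank $k$.

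\begin{lemma}\label{lem:count}
For large $Q$ and all $H,\xi>0$,
\[
\frac1{|\N_Q|}\sum_{A\in\N_Q}\#\big\{w\in\LL:0<\|w\|\le H,\ |\ip{w,x(A)}|\le\xi\big\}\le C\big(\xi H^{k-1}+H^k/Q\big).
\]
\end{lemma}

\begin{proof}
Fix $w\in\LL\setminus\{0\}$, and put $f(x)=\ip{w,x}/\|w\|$. Since $\operatorname{span}\LL\cap F^\perp=\{0\}$, we have $\max_F|f|\ge c_0$ for a constant $c_0>0$. If the gradient of $f$ along $F$ has norm below $c_0/4$, then $|f|\ge c_0/2$ on $F$. Otherwise $\{|f|\le\epsilon\}$ is a slab of width at most $8\epsilon/c_0$. In both cases, $\{x\in F:|f(x)|\le\epsilon\}$ has relative volume at most $C\epsilon$, for every $\epsilon>0$.

A submersion pushes Lebesgue measure on a compact set to a measure with bounded density. So $\{A\in2\N:|f(x(A))|\le\epsilon\}$ has volume at most $C\epsilon$. Surround each point of $\N_Q$ by a cube of side $1/Q$. These cubes have disjoint interiors and lie in $2\N$, and $x(\cdot)$ varies by at most $C/Q$ on each. Since $|\N_Q|\asymp Q^{Ud}$, the fraction of $A\in\N_Q$ with $|\ip{w,x(A)}|\le\xi$ is at most $C(\xi/\|w\|+1/Q)$.

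Now sum over $w$. There are at most $CH^k$ terms, and $\sum1/\|w\|\le CH^{k-1}$ because $k\ge2$.
\end{proof}

\subsection{A Chain of Constraints}

\begin{lemma}\label{lem:chain}
There are $\tau_0>0$, a power of two $Q_0\ge1/\tau_0$, a matrix $A_*\in\N_{Q_0}$, and integer matrices $G,W$ with the following property. For $0<\tau\le\tau_0$ and $Q\ge Q_0$, the matrices $A=A_*-\tau G$ and $A'=A+W/Q$ lie in $\N$, and the instances $(\theta,A)$ and $(\theta,A')$ have
\[
\ell'\asymp\eta\asymp\tau^{k-1}/Q,\qquad r\le C/Q.
\]
\end{lemma}

\begin{proof}
Choose $A_*$ with dyadic entries in the interior of $\N$, and label $I=\{1,\dots,u\}$. If $k=u+1$, let $E=\aff F$. If $k=u$, then $\aff F$ is a linear space, so $x_0\neq0$ implies $\alpha(I)\ne0$. In that case, relabel so that $\alpha^u\ne0$, and let $E=\{x\in\aff F:\ip{a_*^u,x}=\alpha^u\}$. Either way, $E$ is a rational affine space that misses the origin. So there is a rational $g_0$ with $\ip{g_0,x}=1$ on $E$.

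Put $g_i=a_*^i-\alpha^ig_0$ for $1\le i\le k-1$, and let $m$ be a positive integer with every $mg_i$ integral. Let the $i$th row of $G$ be $mg_{i-1}$ for $i\le k-1$, and zero otherwise. Let the first row of $W$ be $mg_{k-1}$, and the others zero. For small $\tau_0$ and large $Q_0$, both $A$ and $A'$ lie in $\N$.

The point $x=x(A)$ lies in $E$, since row $u$ is unchanged when $k=u$. For $i\le k-1$, its $i$th binding constraint therefore reads $\ip{g_i,x}=m\tau\ip{g_{i-1},x}$. Hence $\ip{g_{k-1},x}=(m\tau)^{k-1}$, and $\eta=m(m\tau)^{k-1}/Q$. Lemma~\ref{lem:local}(iii) gives $\ell'\asymp\eta$.
\end{proof}

With $\tau=1/Q$, the optimum of one grid instance has loss $\asymp Q^{-k}$ under another. This shows that $1/\pi$ can be as large as $cQ^k$, as claimed in \S\ref{sec:intro}.

\subsection{Proof of Theorem~\ref{thm:known}}

Write $R_*=Q^{2k/(k+1)}$, so that $Q\le R_*\le Q^2$.

\paragraph{Upper Bounds.} Let $\psi(A)$ be the maximum on the right side of \eqref{eq:slab}, for $\mathsf P^i=Q^{-1}\Z^d$. Theorem~\ref{thm:modulus} and Proposition~\ref{prop:slab} give $\cost_T(A)\le C(1+\psi(A))\log^2T$. A nonzero $h$ has $\|h\|\ge1/Q$, so $\psi\le\min(\sqrt T,Q^2)$. This is the worst-case bound.

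Suppose that $\psi(A)>R$, where $R\le Q^2$. Then some $w\in\Z^d$ has $0<|\ip{w,x(A)}|\le Q/R$ and $\|w\|\le Q/\sqrt R$. Its component in $\LL$ has the same inner product with $x(A)$, so it is nonzero, and its norm is at most $CQ/\sqrt R$. By Lemma~\ref{lem:count}, the fraction of such $A$ is at most
\[
C\big(Q^kR^{-(k+1)/2}+Q^{k-1}R^{-k/2}\big)\le C\,(R_*/R)^{(k+1)/2}.
\]
Since $(k+1)/2>1$, integrating over $R\ge R_*$ shows that the average of $\psi$ is at most $CR_*$.

\paragraph{Typical Lower Bound.} Let $\epsilon\in(0,1)$ be a constant to be fixed below; no other constant in this paragraph depends on it. Put
\[
R=\min(\sqrt T,\epsilon R_*),\qquad \nu=Q^kR^{-(k+1)/2},\qquad N=|\N_Q|.
\]
For large $Q$, we have $R\ge1$, $\nu\ge1/\epsilon$ and $\sqrt R/Q\le\sqrt\epsilon$.

Fix $i\in I$, and tile $\operatorname{span}\LL$ by cubes of side $Q/\sqrt R$. Place two matrices of $\N_Q$ in the same \emph{block} if their rows other than $i$ agree, the $\LL_0$-components of their vectors $Qa^i$ agree, and the $\LL$-components lie in the same cube. There are at most $CQ^{Ud-k}R^{k/2}$ blocks.

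Within a block, the optima $x(A)$ lie on the line cut out of $\aff F$ by the other $|I|-1$ binding constraints, and they occupy a segment of length at most $C/\sqrt R$. Cut this segment into pieces of length $1/R$, and split the block into \emph{cells} accordingly. In total there are at most $CQ^{Ud-k}R^{(k+1)/2}\le CN/\nu$ cells.

Let $A,A'$ share a cell, and put $\delta=\|x(A)-x(A')\|\le1/R$. They differ only in row $i$, so $\ell'\asymp\eta\asymp\delta$ and $r^2\le C/R$. Since $T\ge R^2$, Lemma~\ref{lem:two} gives a constant $c_1$ with
\[
\cost_T(A)+\cost_T(A')\ge2c_1R^2\delta.
\]
Call $A$ \emph{cheap} if $\cost_T(A)<c_1\epsilon R$. Two cheap matrices in one cell must have $\delta\le\epsilon/R$. The vector $w=Q(a'^i-a^i)\in\LL$ then has $\|w\|\le CQ/\sqrt R$ and $|\ip{w,x(A)}|\le C\epsilon Q/R$. By Lemma~\ref{lem:count}, the number of ordered pairs of cheap matrices that share a cell, including equal pairs, is at most
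\[
N\big(1+C\epsilon\nu+C\nu\sqrt R/Q\big)\le CN\nu\sqrt\epsilon.
\]
By the Cauchy--Schwarz inequality over cells,
\[
(\#\text{cheap})^2\le(CN/\nu)\cdot CN\nu\sqrt\epsilon\le CN^2\sqrt\epsilon.
\]
Fix $\epsilon$ so that at most $1\%$ of $\N_Q$ is cheap. Every other $A$ has $\cost_T(A)\ge c_1\epsilon^2\min(\sqrt T,R_*)$.

\paragraph{Worst-Case Lower Bound.} If $\sqrt T\le Q$, the typical bound suffices. Otherwise let $R=\min(\sqrt T,Q^2)\in[Q,Q^2]$. Then $(Q/R)^{1/(k-1)}\in[1/Q,1]$, so some multiple $\tau\in(0,\tau_0]$ of $1/Q$ is within a constant factor of it. The pair of Lemma~\ref{lem:chain} lies in $\N_Q$, and has $\ell'\asymp\eta\asymp1/R$ and $r^{-2}\ge cQ^2\ge cR$. Lemma~\ref{lem:two} gives $\cost_T(A)+\cost_T(A')\ge cR$.\qed

\section{Proofs for Unknown Precision}\label{app:unknown}

\subsection{Vertices of a Wrong Guess}

\begin{lemma}\label{lem:liouville}
Let $M=(\theta,A)\in\M_Q$ have gap $\Delta$. Let $q\le Q$, and let $A'$ have entries in $q^{-1}\Z\cap[-2,2]$. Let $y$ be a vertex of $\SS(A')$, and let $k(y)$ be the dimension of the span of the smallest face of $\X$ containing $y$. Then $k(y)\le\min(d,U+1)$, and
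\[
\ell_M(y)=0\qquad\text{or}\qquad\ell_M(y)\ge\frac{c\Delta}{Q\,q^{k(y)-1}}.
\]
\end{lemma}

\begin{proof}
Scale $B$ and $\beta$ to be integral. For each face $F'$ of $\X$, fix a parametrisation $\aff F'=\{p+Kz:z\in\mathbb R^u\}$, where $u=\dim F'$, the matrix $K$ is integral, and $p$ is rational. Take $p=0$ if $0\in\aff F'$. Let $n_0$ be a common denominator of $\alpha$ and of all these finitely many $p$.

Let $F'$ be the smallest face containing $y$. Since $y$ is a vertex, it is the unique solution in $\aff F'$ of $A'(I')x=\alpha(I')$, for some set $I'$ of $u$ unknown constraints. So $u\le U$, which bounds $k(y)$. Writing $y=p+Kz$, we have
\[
\big(qA'(I')K\big)z=q\alpha(I')-qA'(I')p.
\]
The matrix on the left is integral and invertible, and the modulus $D$ of its determinant is at most $Cq^u$. If $u=0$, take $D=1$. Let $m=q$ if $p=0$, and $m=1$ otherwise. The right side lies in $(m/n_0)\Z^u$, so Cramer's rule gives $y\in\frac m{n_0D}\Z^d$.

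Since $m$ divides $Q$, the residual at $y$ of every constraint of $\SS(A)$, known or unknown, is an integer multiple of
\[
\zeta:=\frac m{n_0DQ}\ge\frac c{Q\,q^{k(y)-1}}.
\]
Here we used that $k(y)=u$ if $p=0$, and $k(y)=u+1$ otherwise.

If $y\notin\SS(A)$, then $\ell_M(y)\ge\zeta$. Suppose instead that $y\in\SS(A)\setminus X_M^*$. Since $X_M^*$ is a face of $\SS(A)$, some constraint is tight on $X_M^*$ and slack at $y$. The slack is at least $\zeta$, so $\operatorname{dist}(y,X_M^*)\ge c\zeta$. Lemma~\ref{lem:decomp} then gives $\ell_M(y)\ge c\Delta\zeta$.
\end{proof}

\subsection{A Correct Guess Passes the Check}

Assume consistency in this subsection and the next. Then $\SS(A)\subset\widetilde\SS_t$ and $\bar v_t\ge v_M$. Every $x\in\widetilde\SS_t$ violates the true constraints by at most $2\rho_t(x)$, and $\ip{\hat\theta_t,x}\le\ip{\theta,x}+\rho_t(x)$. Therefore
\begin{equation}\label{eq:rounds}
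\ell_M(\tilde x_t)\le2\rho_t(\tilde x_t)\ \text{ always},\qquad \ell_M(y_t)\le2\lambda\rho_t(y_t)\ \text{ in vertex rounds}.
\end{equation}
After the sweeps of stage $j$, we have $\rho_t(x)\le r_j\|x\|$. In particular, the entries of $\hat A_t$ are within $r_j$ of those of $A$.

\begin{lemma}\label{lem:stable}
If $A_j=A$, $r_j\le\Delta/4$ and $\lambda\ge13/\Delta$, then stage $j$ has no optimistic rounds.
\end{lemma}

\begin{proof}
Let $\rho^*=\max_{x\in X_M^*}\rho_t(x)$. By convexity, it is attained at an optimal vertex $x^\dagger$ of $\SS(A)$. Write $\tilde x_t=(1-s)x^\circ+sy$ as in Lemma~\ref{lem:decomp}. By \eqref{eq:rounds}, $s\le2\rho_t(\tilde x_t)/\Delta$, and so
\[
\rho_t(\tilde x_t)\le\rho^*+sr_j\le\rho^*+\tfrac12\rho_t(\tilde x_t).
\]
Thus $\rho_t(\tilde x_t)\le2\rho^*$ and $s\le4\rho^*/\Delta$. Using $\Delta\le1$,
\[
\bar v_t\le\ip{\theta,\tilde x_t}+2\rho_t(\tilde x_t)\le v_M+2s+4\rho^*\le\ip{\hat\theta_t,x^\dagger}+\frac{13}\Delta\rho_t(x^\dagger)\le\ip{\hat\theta_t,y_t}+\lambda\rho_t(y_t).
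\]
Since also $y_t\in\SS(A)\subset\widetilde\SS_t$, the vertex $y_t$ is played.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Part (a).} Stage $j$ is entered only if $4^{j-1}\le T$, so all sweeps together cost at most $CL\sqrt T$. By \eqref{eq:rounds}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:conf}(i), the other rounds cost at most $C\lambda\sqrt T\log T$.

\paragraph{The Guesses.} Let $M\in\M_Q$. The choice of $q_j$ and the bound $\phi(q)\ge q^2$ give
\[
2r_j<\phi(q_j)^{-1/2}\le1/q_j.
\]
If $q_j\ge Q$, then rounding recovers $A$ and moves no entry by more than $r_j$. The guess is then made, and is correct.

Suppose that a guess $A_j\ne A$ is made. Then $q_j<Q$, so $A_j$ and $A$ are distinct matrices over $Q^{-1}\Z$ whose entries differ by at most $2r_j<1$. Hence $1/Q\le2r_j<\phi(q_j)^{-1/2}$, that is, $\phi(q_j)<Q^2$. By admissibility,
\begin{equation}\label{eq:wrong}
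Q\,q_j^{k-1}\le\phi(Q).
\end{equation}

\paragraph{Part (b).} We claim that in every vertex round, the loss is either zero or at least $g:=c\Delta/\phi(Q)$. For a correct guess, this holds by the definition of $\Delta$. For a wrong guess, it follows from Lemma~\ref{lem:liouville} and \eqref{eq:wrong}, since $k(y_t)\le k$. By \eqref{eq:rounds} and Lemma~\ref{lem:conf}(i),
\[
\sum_{\text{vertex rounds}}\ell_M(x_t)\le\frac1g\sum_{\text{vertex rounds}}\ell_M(x_t)^2\le C\lambda^2\Delta^{-1}\phi(Q)\log^2T.
\]

Let $J$ be the first index with $5\phi(Q)r_J^2\le1$ and $r_J\le\Delta/4$, so that $2^J\le C(\phi(Q)+\Delta^{-2})$. If stage $J$ is reached, then $q_J\ge Q$, its guess is correct, and by Lemma~\ref{lem:stable} it never ends. There are thus at most $L2^{J+1}$ sweeps and at most $4^J$ optimistic rounds. As in part (a), these cost at most $C2^J\log T$. Since $\Delta^{-2}\le\lambda^2$, this is absorbed in the bound above.

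\paragraph{Part (c).} Only the claim about wrong guesses used $k\ge\min(d,U+1)$. Let $A\in\N_Q$. There is a constant $j_0$ such that every guess made in a stage $j\ge j_0$ lies in $2\N$. By Lemma~\ref{lem:local}, its vertex $y=x(A_j)$ has $k(y)=k$, and its other vertices have loss at least $c$. So the claim holds in these stages. For $j<j_0$, we have $q_j\le C$, and Lemma~\ref{lem:liouville} shows that any positive loss is at least $c\Delta/Q\ge c\Delta/\phi(Q)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Q_0\le q\le Q$, and apply Lemma~\ref{lem:chain} with $\tau=1/q$. Then $A\in\N_q\subset\N_Q$ and $A'\in\N_Q$, with
\[
\ell'\asymp\eta\asymp\frac1{Q\,q^{k-1}},\qquad r\le\frac CQ.
\]
Take $T=Q^{2k}$, so that $T\ge c\eta^{-2}$. By Lemma~\ref{lem:two}, either $\cost_T(A)\ge cQ^2$, or $\cost_T(A)+\cost_T(A')\ge cQq^{k-1}$. In the first case, $\phi(q)\log^pT\ge cQ^2$. In the second, $2\phi(Q)\log^pT\ge cQq^{k-1}$. Since $\log T=2k\log Q$, this is the stated alternative.

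Now suppose that $\phi(Q)=O(Q^\gamma)$ with $\gamma<\gamma_k$. Let $q$ be the largest power of two not exceeding $Q^{2/\gamma_k}$, which is at most $Q$ because $\gamma_k\ge2$. Then $\phi(q)=O(Q^{2\gamma/\gamma_k})$, while $Qq^{k-1}\asymp Q^{\gamma_k}$. Both alternatives fail for large $Q$.\qed

\subsection{Proof of Proposition~\ref{prop:rational}}

Here $q$ and $Q$ are arbitrary positive integers. We change only the guess. In stage $j$, try the integers $q$ with $5q^{\gamma'}r_j^2\le1$ in increasing order, and take the first rounding to $q^{-1}\Z$ that moves no entry by more than $r_j$. As before, make no guess if none exists or if its polytope is empty. Part (a) of Theorem~\ref{thm:upper} is unaffected. Assume consistency, and note that distinct matrices with denominators $q$ and $Q$ differ by at least $1/(qQ)$ in some entry.

If $5Q^{\gamma'}r_j^2\le1$, then $2r_j<Q^{-2}$, because $\gamma'\ge4$. The search then stops at some $q\le Q$, and it returns $A$.

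A wrong guess with denominator $q$ satisfies $1/(qQ)\le2r_j<q^{-\gamma'/2}$, and so $q<Q^{2/(\gamma'-2)}$. The proof of Lemma~\ref{lem:liouville}, with $m=1$ throughout, uses no divisibility. It shows that each vertex of this guess has loss zero, or loss at least
\[
\frac{c\Delta}{Q\,q^U}\ge c\Delta\,Q^{-1-2U/(\gamma'-2)}\ge c\Delta\,Q^{-\gamma'}.
\]
The last step uses $(\gamma'-1)(\gamma'-2)\ge\gamma_{U+1}(\gamma_{U+1}-1)=2U$. The proof of Theorem~\ref{thm:upper}(b) now applies with $\phi(Q)=Q^{\gamma'}$, and we take $\lambda=\log T$ as in Corollary~\ref{cor:all}.\qed

\end{document}
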